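# Nearly Optimal Pointwise Feasibility Rates for Convex Elliptic Control under Uncertainty in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex risk-neutral control of a linear elliptic PDE with random inputs, a bounded control set, and a feasible almost sure pointwise state constraint. Kouri, Staudigl and Surowiec relax this constraint to a bound on an expected integral penalty and prove the rate $N^{-1/2}$ for the objective and the penalty. We give an online method, using one sample and at most three PDE solves per iteration, that recovers these rates and also handles the unrelaxed problem. In space dimension $n\in\{2,3\}$, with a deterministic control operator bounded on $L^2$, the objective excess is $O(N^{-1/2})$ and the moment of order $n/2$ of the maximum-norm violation is $O(N^{-1}\log^3N)$. This requires neither a constraint qualification nor any smoothness of the diffusion coefficient. If strict feasibility holds with a known margin, then $\widetilde O(\gamma^{-2}+\gamma^{-n/2}\rho^{-1})$ PDE solves give a control with objective excess $\gamma$ that satisfies the joint chance constraint at level $1-\rho$. Lower bounds show that these guarantees are worst-case optimal, up to logarithms, among methods based on independent samples. Each iteration solves a convex subproblem that involves no PDE but costs more than a projection.

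**Keywords** PDE-Constrained Optimization · State Constraints · Chance Constraints · Stochastic Approximation · Inscribed Ellipsoids · Sample Complexity

**Mathematics Subject Classification** 49M41, 65K05, 90C15, 90C25, 90C60

## 1 Introduction

In this paper, we ask how many samples and PDE solves are needed to enforce a pointwise state constraint under uncertainty. The objective is

$$j(z)\triangleq\mathbb E[J(z,\boldsymbol\xi)],\tag{1.1}$$

where $J$ is convex in the control $z$, which ranges over a bounded convex set $\mathcal Z_{\rm ad}\subset L^2(D)$ with $D\subset\mathbb R^n$. The state $u_{\boldsymbol\xi}(z)$ solves a linear elliptic equation with random inputs $\boldsymbol\xi$ and has to obey

$$u_{\boldsymbol\xi}(z)\ge\psi\quad\text{a.e./a.s.}\tag{1.2}$$

We call this problem (P), assume that it is feasible, and write $j_{\rm opt}$ for its value. Finitely many samples cannot in general certify (1.2). The natural substitute is the joint chance constraint

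$$\mathbb P\big(u_{\boldsymbol\xi}(z)\ge\psi\ \text{a.e.}\big)\ge1-\rho.\tag{1.3}$$

Kouri, Staudigl and Surowiec [12] replace (1.2) by $\Phi(z)\le\varepsilon$, where $\Phi$ is the expected spatial integral of a smooth penalty. Their main result [12, Thm. 1 and Prop. 4] concerns the output $\bar z_N$ of $N$ steps of an online stochastic approximation (OSA) method. With the best choice of epoch length, it reads

$$\mathbb E[j(\bar z_N)]\le j_{\rm opt}(\varepsilon)+O(N^{-1/2}),\qquad\mathbb E[\Phi(\bar z_N)]\le\varepsilon+O(N^{-1/2}),\tag{1.4}$$

where $j_{\rm opt}(\varepsilon)$ is the relaxed value. The constant in the second estimate blows up as $\varepsilon\downarrow0$. No bound is given for the largest pointwise violation or for the probability in (1.3).

Our Theorem 1 contains (1.4) and extends it to pointwise constraints. Suppose that $n\in\{2,3\}$ and that the control operator is deterministic and bounded on $L^2(D)$. For (P) itself, the theorem gives

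$$\mathbb E[j(\bar z_N)]\le j_{\rm opt}+O(N^{-1/2}),\qquad\mathbb E\Big[\|(\psi-u_{\boldsymbol\xi}(\bar z_N))_+\|_{L^\infty(D)}^{n/2}\Big]=O\Big(\frac{\log^3N}{N}\Big),\tag{1.5}$$

where $\boldsymbol\xi$ is independent of the samples. In particular, $\mathbb E[\Phi(\bar z_N)]=O(N^{-1}\log^3N)$ for every penalty admitted in [12]. Under strict feasibility with a known margin, we obtain (1.3) with objective excess $\gamma$ from $\widetilde O(\gamma^{-2}+\gamma^{-n/2}\rho^{-1})$ PDE solves. Theorem 2 shows that only the logarithms in (1.5) and in this sample size can be improved.

The method rests on three ideas:

1. A violation yields a linear cut through one adjoint solve. The normals of these cuts lie close to low-dimensional subspaces, uniformly over all admissible diffusion coefficients.
2. We sort the cuts by the depth of the violation and keep, for each depth, an ellipsoid inside the corresponding half-spaces. The ellipsoids share one center, which is the iterate.
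3. One potential function couples the ellipsoids to the sampled objective gradients. Every violation raises it by an amount determined by its depth.

In PDE-constrained optimization, work on (1.2) and (1.3) includes optimality conditions and Moreau–Yosida regularization [8], consistency of sample average approximations [9], and numerical methods for joint chance constraints [10]. The scenario approach [3] and margin-based sampling [14] give sample sizes for chance constraints, but these grow with the number of decision variables, which is infinite here.

In stochastic optimization more generally, the rate $N^{-1/2}$ for expectation constraints is obtained in [2, 13, 21]. Yu, Lee and Lee [22] recently obtained it without Slater's condition, at the cost of a logarithm. For almost sure constraints, similar rates follow from [17] and, if a square-integrable multiplier exists, from [7]. Sinha and Vaze [18] reduce the violation further in exchange for a slower objective rate. The geometric bounds of [1, 16] depend on the dimension of the decision space. At the objective rate $N^{-1/2}$, the dimension-free results among these give a mean violation of order $N^{-1/2}$ at best. By (1.5), our mean maximum-norm violation is $\widetilde O(N^{-1})$ for $n=2$ and $\widetilde O(N^{-2/3})$ for $n=3$, with the same three PDE solves per iteration as OSA.

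Several of our tools are borrowed. Lemma 4 adapts the volume-reduction argument behind the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [20]. A Gaussian relative entropy is minimized under ellipsoidal constraints in confidence-weighted learning [5]. We treat the objective by dual averaging [15], and a weight that grows exponentially with the accumulated violation appears in [17]. The adjoint estimates use Stampacchia's truncations [19], and the passage from sampled to expected quantities follows [4]. Our contribution is to combine these tools across all violation depths in Hilbert space and to identify the sharp exponent $n/2$.

Section 2 describes the PDE. Section 3 states the optimization problem and analyzes the cuts. Section 4 contains the algorithm and its convergence proof, and Section 5 the lower bounds.

## 2 Notation and PDE Description

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space and $\boldsymbol\xi$ a random element with values $\xi\in\Xi$. Let $D\subset\mathbb R^n$ be open and bounded. The inner product and norm of $\mathcal Z\triangleq L^2(D)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. We write $|A|$ for Lebesgue measure and $\preceq$ for the order on self-adjoint operators. The notation $\widetilde O$ hides logarithmic factors.

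The state $u_\xi(z)\in H_0^1(D)$ solves

$$\int_D\kappa(x,\xi)\nabla u_\xi(z)\cdot\nabla v\,dx=\langle B(\xi)z+f(\cdot,\xi),v\rangle\qquad\forall v\in H_0^1(D).\tag{2.1}$$

**Assumption 1** *The functions $\kappa,f,\psi$ are jointly measurable, and*

1. *$0<\kappa_0\le\kappa\le\kappa_1<\infty$;*
2. *$f(\cdot,\xi),\psi(\cdot,\xi)\in L^2(D)$ for all $\xi$;*
3. *$B(\xi):\mathcal Z\to H^{-1}(D)$ is linear, bounded, and measurable in $\xi$.*

By the Lax–Milgram lemma, the residual $\theta(z,\xi)\triangleq\psi(\cdot,\xi)-u_\xi(z)$ is a continuous affine function of $z$. The next condition is our only addition to the setting of [12]. It is needed only for the pointwise estimates.

**Assumption 2** *We have $n\in\{2,3\}$, and $B(\xi)=B$ is a deterministic bounded operator on $L^2(D)$. We set $p\triangleq n/2$.*

Distributed control on $D$, or on a measurable subset of $D$, is of this form.

## 3 The Optimization Problem

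### 3.1 Objective, Constraints, and Further Assumptions

As in [12], a *regular penalty* is a convex $C^1$ function $\varphi$ with $L_\varphi$-Lipschitz derivative that vanishes on $(-\infty,0]$ and is positive elsewhere. We set

$$F(z,\xi)\triangleq\int_D\varphi(\theta(z,\xi))\,dx,\qquad\Phi(z)\triangleq\mathbb E[F(z,\boldsymbol\xi)].$$

**Assumption 3** *There are positive constants $R,D_1,D_2$ such that:*

1. *$\mathcal Z_{\rm ad}\subset\mathcal Z$ is closed and convex, with diameter at most $R$;*
2. *$J(z,\xi)=J_0(u_\xi(z))+J_1(z)$ is integrable, and $J_0,J_1$ are convex and continuously differentiable on $\mathcal Z$;*
3. *almost surely, $\|\nabla_zJ(z,\boldsymbol\xi)\|\le D_1$ and $\|\nabla_zF(z,\boldsymbol\xi)\|\le D_2$ on $\mathcal Z_{\rm ad}$;*
4. *some $\hat z\in\mathcal Z_{\rm ad}$ satisfies $\theta(\hat z,\boldsymbol\xi)\le0$ a.e./a.s.*

The gradient bounds are those of [12, Prop. 2], and the last item is [12, Assumption 3]. Since $F(\hat z,\boldsymbol\xi)=0$, we have $0\le F\le M\triangleq D_2R$ on $\mathcal Z_{\rm ad}$ almost surely.

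To treat the relaxed and the original problem together, let $\varepsilon\in(0,M]\cup\{\infty\}$ and $\tau\in[0,\infty]$, and consider

$$j_{\rm opt}(\varepsilon,\tau)\triangleq\min_{z\in\mathcal Z_{\rm ad}}\big\{j(z)\ \big|\ \Phi(z)\le\varepsilon,\ \ \theta(z,\boldsymbol\xi)\le\tau\ \text{a.e./a.s.}\big\}.\tag{3.1}$$

The choice $\tau=\infty$ gives the relaxation in [12], and $(\varepsilon,\tau)=(\infty,0)$ gives (P). The feasible set contains $\hat z$ and is closed, bounded and convex, so a solution $z^\star$ exists. We measure pointwise violations by

$$V(z,\xi)\triangleq\|(\theta(z,\xi)-\tau)_+\|_{L^\infty(D)},\qquad\Psi(z)\triangleq\mathbb E[V(z,\boldsymbol\xi)^p].\tag{3.2}$$

The function $\Psi$ is convex because $p\ge1$. For $\tau=\infty$, we put $V\equiv0$.

### 3.2 Analysis of the Pointwise Constraint

Assumptions 1 and 2 hold in this subsection. For measurable $A\subset D$ with $|A|>0$, let $\eta=\eta_{\xi,A}\in H_0^1(D)$ solve

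$$\int_D\kappa(x,\xi)\nabla\eta\cdot\nabla v\,dx=\frac1{|A|}\int_Av\,dx\qquad\forall v\in H_0^1(D).\tag{3.3}$$

Let $W_m$ be the span of the first $m$ eigenfunctions of the Dirichlet Laplacian on $D$. These spaces enter only the analysis.

**Lemma 1** *There is a constant $C_0$, depending only on $D$ and $\kappa_0$, such that for all $\xi$, $A$ and $m\ge1$,*

$$\|\eta\|\le C_0,\qquad\operatorname{dist}_{L^2}(\eta,W_m)^2\le C_0^2\,m^{1-2/p}(1+\log m).$$

*Proof* All constants below depend only on $D$ and $\kappa_0$. Testing (3.3) with $\min\{\eta,0\}$ shows that $\eta\ge0$. For $s\ge0$ and $l>0$, testing with $\eta_{s,l}\triangleq\min\{(\eta-s)_+,l\}$ gives

$$\kappa_0\|\nabla\eta_{s,l}\|^2\le l.\tag{3.4}$$

Put $\mu(s)\triangleq|\{\eta>s\}|$. If $n=3$, the Sobolev inequality yields $s^2\mu(s)^{1/3}\le\|\eta_{0,s}\|_{L^6}^2\le Cs$. Hence $\mu(s)\le Cs^{-3}$.

If $n=2$, we use $\|v\|\le C\|\nabla v\|_{L^1}$ on $H_0^1(D)$. The gradient of $\eta_{s,l}$ vanishes a.e. outside $\{\eta>s\}$, so the Cauchy–Schwarz inequality and (3.4) give

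$$l^2\mu(s+l)\le\|\eta_{s,l}\|^2\le C'l\mu(s).$$

Iterating with $l=l_0\triangleq eC'$ gives $\mu(s)\le|D|e^{1-s/l_0}$. Consequently,

$$\|(\eta-s)_+\|^2=2\int_s^\infty(r-s)\mu(r)\,dr\le\begin{cases}Ce^{-s/l_0},&n=2,\\ C/s,&n=3.\end{cases}$$

The first claim follows from $\|\eta\|\le|D|^{1/2}+\|(\eta-1)_+\|$.

Comparison with a cube containing $D$ shows that the Dirichlet eigenvalues satisfy $\nu_m\ge m^{2/n}/C$. Splitting $\eta=\eta_{0,s}+(\eta-s)_+$ and using (3.4), we obtain

$$\operatorname{dist}_{L^2}(\eta,W_m)^2\le\frac{2s}{\kappa_0\nu_{m+1}}+2\|(\eta-s)_+\|^2.$$

Choose $s=l_0(1+\log m)$ if $n=2$, and $s=m^{1/3}$ if $n=3$. ■

Fix a positive number $\Gamma\ge C_0\|B\|$.

**Lemma 2** *The vector $c=B^*\eta_{\xi,A}$ satisfies*

$$\|c\|\le\Gamma,\qquad\operatorname{dist}(c,B^*W_m)^2\le\Gamma^2m^{1-2/p}(1+\log m),\tag{3.5}$$

$$(c,z'-z)=\frac1{|A|}\int_A\big(\theta(z,\xi)-\theta(z',\xi)\big)\,dx\qquad\forall z,z'\in\mathcal Z.\tag{3.6}$$

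*Under Assumption 3, almost surely $V(z,\boldsymbol\xi)\le\Gamma R$ for all $z\in\mathcal Z_{\rm ad}$.*

*Proof* Lemma 1 gives (3.5). For (3.6), test (3.3) with $u_\xi(z')-u_\xi(z)$ and the two state equations with $\eta$. Since $A$ is arbitrary, (3.6) implies $\|\theta(z,\xi)-\theta(z',\xi)\|_{L^\infty}\le\Gamma\|z-z'\|$. Now take $z'=\hat z$. ■

## 4 The Algorithm

### 4.1 Stochastic Approximation with Inscribed Ellipsoids

Let $\mathcal X$ be the set of self-adjoint positive definite operators $X$ on $\mathcal Z$ for which $X-I$ has finite rank. Define

$$H(X)\triangleq\operatorname{tr}(X-I)-\log\det X\ge0.$$

The ellipsoid $\{z+\sqrt w\,X^{1/2}v:\|v\|\le1\}$ lies in the half-space $\{y:(c,y)\ge b\}$ exactly when

$$\sqrt w\,\|X^{1/2}c\|\le(c,z)-b.\tag{4.1}$$

Given $N\ge2$, set $K\triangleq\lceil\log_2N\rceil$ and, for $1\le k\le K$,

$$d_k\triangleq2^{-k}\Gamma R,\quad w_k\triangleq\frac{2^{-kp}R^2}{4K^2},\quad\Lambda\triangleq\frac{8D_1R}\varepsilon,\quad G\triangleq D_1+\Lambda D_2,\quad\lambda_1\triangleq\frac{G\sqrt N}{2R}.\tag{4.2}$$

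Fix $z_0\in\mathcal Z_{\rm ad}$. For $y=(z,X_1,\dots,X_K)\in\mathcal Z_{\rm ad}\times\mathcal X^K$, let

$$\mathcal R(y)\triangleq2\|z-z_0\|^2+\sum_{k=1}^Kw_kH(X_k).$$

Iteration $s$ produces a control $z_s$, a gradient $g_s$, a level $k_s\in\{0,\dots,K\}$ and, if $k_s\ge1$, a cut normal $c_s$. These define

$$P_t(y)\triangleq\sum_{s<t}(g_s,z)+\lambda_t\mathcal R(y),$$

$$\mathcal K_t\triangleq\Big\{y\in\mathcal Z_{\rm ad}\times\mathcal X^K\ \Big|\ \sqrt{w_{k_s}}\,\|X_{k_s}^{1/2}c_s\|\le(c_s,z-z_s)\ \text{for all }s<t\text{ with }k_s\ge1\Big\}.$$

---

**Algorithm 1: Inscribed-ellipsoid stochastic approximation**

**Input:** $N$, $z_0$, and the parameters (4.2). Set $S_0=0$.

**For** $t=1,\dots,N$:

1. Compute a minimizer $y_t$ of $P_t$ over $\mathcal K_t$, and let $z_t$ be its first component.
2. Draw an independent copy $\xi_t$ of $\boldsymbol\xi$ and solve (2.1) at $(z_t,\xi_t)$.
3. Set $q_t=\Lambda\min\{1,(S_{t-1})_+/(M\sqrt N)\}$ and
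$$g_t=\nabla_zJ(z_t,\xi_t)+q_t\nabla_zF(z_t,\xi_t),\qquad S_t=S_{t-1}+F(z_t,\xi_t)-\varepsilon.$$
4. Let $v_t=V(z_t,\xi_t)$. If $v_t\le d_K$, set $k_t=0$ and $\omega_t=0$. Otherwise choose $k_t$ with $d_{k_t}<v_t\le2d_{k_t}$, and set
$$A_t=\{\theta(z_t,\xi_t)>\tau+d_{k_t}\},\qquad c_t=B^*\eta_{\xi_t,A_t},\qquad\omega_t=w_{k_t}.$$
5. Set $\lambda_{t+1}=\lambda_t\big(1+\omega_t/(20R^2)\big)$.

**Output:** $\bar z_N=T^{-1}\sum_{t=1}^Tz_t$, where $T=\max\{t\le N:S_t<M\sqrt N\}$.

---

If $\varepsilon=\infty$, we set $\Lambda=q_t=0$ and $T=N$, and omit all terms containing $F$ or $\varepsilon$. If $\tau=\infty$, no cuts occur and we may set $\Gamma=p=1$. In all cases $\|g_t\|\le G$.

*Remark 1* An iteration takes one state solve, one adjoint solve for $g_t$, and at most one solve of (3.3). Step 1 involves no PDE. As the next proof shows, it is a convex program in $z$ and $K$ matrices whose order is at most the number of cuts.

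### 4.2 Preparatory Estimates

Assumptions 1 and 3 are in force, together with Assumption 2 if $\tau<\infty$. We argue pathwise, on the event of probability one on which the almost sure bounds of Section 3 hold for $\xi_1,\dots,\xi_N$. On this event, $\theta(z^\circ,\xi_t)\le\tau$ a.e. for all $t\le N$ and $z^\circ\in\{\hat z,z^\star\}$.

**Lemma 3** *For $t\le N+1$ and $z^\circ\in\{\hat z,z^\star\}$, there is $y^\circ\in\mathcal K_t$ with first component $z^\circ$ and $\mathcal R(y^\circ)\le3R^2$. Moreover, $P_t$ attains its minimum $P_t^*$ on $\mathcal K_t$.*

*Proof* We proceed by induction on $t$, so the earlier iterations are well defined. If $\tau=\infty$, take $X_k^\circ=I$. Otherwise, fix $k$ and put $m=\lceil2^{kp}\rceil$ and $x=2^{k(p-2)}$. Let $\Pi$ be the orthogonal projection onto $B^*W_m$, and set

$$X_k^\circ=I-(1-x)\Pi.$$

We have $m^{1-2/p}\le x$ and $1+\log m\le3k$. For each cut of level $k$, (3.5) therefore gives

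$$w_k(X_k^\circ c_s,c_s)\le w_k\Gamma^2x(1+3k)\le4Kw_k\Gamma^2x\le d_k^2.$$

On the other hand, $(c_s,z^\circ-z_s)\ge d_k$ by (3.6) and the definition of $A_s$. Thus $c_s\ne0$ and $y^\circ=(z^\circ,X_1^\circ,\dots,X_K^\circ)\in\mathcal K_t$. Since

$$w_kH(X_k^\circ)\le w_km\log(1/x)\le w_k2^{kp+1}K=\frac{R^2}{2K},$$

we obtain $\mathcal R(y^\circ)\le3R^2$.

For attainment, let $U$ be the span of the cuts and $\Pi_U$ the projection onto it. Replacing $X$ by $\Pi_UX\Pi_U+I-\Pi_U$ preserves the constraints. It also does not increase $H$. Indeed, let $(e_i)$ be an orthonormal eigenbasis of the compression of $X$ to $U$. The function $\phi(x)=x-1-\log x$ is convex and nonnegative, so

$$\sum_i\phi((Xe_i,e_i))\le\sum_i(\phi(X)e_i,e_i)\le H(X).$$

We may thus optimize over $z$ and the positive definite matrices $E_k=X_k^{1/2}|_U$. In these variables the constraints are closed and convex. The function $H=\operatorname{tr}E_k^2-\dim U-2\log\det E_k$ is strictly convex with compact sublevel sets. Since $\mathcal Z_{\rm ad}$ is weakly compact, the reduced problem has a unique solution. ■

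We take this solution as $y_t$. By measurable selection, $z_t$ is measurable with respect to the completion $\mathcal F_{t-1}$ of $\sigma(\xi_1,\dots,\xi_{t-1})$.

The following geometric lemma explains why a cut through the iterate makes progress, whatever the linear term in $P_t$ may be.

**Lemma 4** *Let $w>0$, $X,X'\in\mathcal X$ and $z,z'\in\mathcal Z$. Put $\Delta=z'-z$ and $\bar H=\frac12(H(X)+H(X'))$. Call $Y\in\mathcal X$ admissible if $(\frac{z+z'}2,Y)$ satisfies every inequality (4.1) that both $(z,X)$ and $(z',X')$ satisfy.*

1. *There is an admissible $Y$ with $H(Y)\le\bar H$.*
2. *If $\sqrt w\,\|X'^{1/2}c_*\|\le(c_*,\Delta)$ for some $c_*\ne0$, there is an admissible $Y$ with*
$$H(Y)\le\bar H+\frac{\|\Delta\|^2}{4w}-\log\frac98.$$

*Proof* Let $Q=(X^{-1/2}X'X^{-1/2})^{1/2}$ and define

$$Y_0=X^{1/2}QX^{1/2},\qquad Y_1=\tfrac14X^{1/2}(I+Q)^2X^{1/2},\qquad Y_2=Y_0+\frac{\Delta\otimes\Delta}{4w}.$$

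These operators differ from $I$ only on a common finite-dimensional subspace, so we may compute with them as matrices.

Suppose that both pairs satisfy (4.1) for some $(c,b)$. Put $e=X^{1/2}c$, $s=(c,z)-b$ and $s'=(c,z')-b$. Then $\sqrt w\|e\|\le s$ and $\sqrt w\|Qe\|\le s'$. Hence

$$w(Y_1c,c)=\tfrac w4\|e+Qe\|^2\le\tfrac14(s+s')^2,$$

$$w(Y_2c,c)=w(Qe,e)+\tfrac14(s'-s)^2\le ss'+\tfrac14(s'-s)^2=\tfrac14(s+s')^2.$$

So $Y_1$ and $Y_2$ are admissible.

From $Q\preceq\frac14(I+Q)^2\preceq\frac12(I+Q^2)$, we get $Y_0\preceq Y_1\preceq\frac12(X+X')$. Also, $\log\det Y_0=\frac12(\log\det X+\log\det X')$. Writing $\mu_i$ for the eigenvalues of $Q$, we conclude that

$$H(Y_1)\le\bar H-\sum_i\log\frac{(1+\mu_i)^2}{4\mu_i},\tag{4.3}$$

$$H(Y_2)\le\bar H+\frac{\|\Delta\|^2}{4w}-\log\Big(1+\frac{(Y_0^{-1}\Delta,\Delta)}{4w}\Big).\tag{4.4}$$

Every summand in (4.3) is nonnegative, which proves part 1.

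If some $\mu_i\le1/2$, its summand is at least $\log(9/8)$, and $Y_1$ proves part 2. Otherwise $Q\preceq2Q^2$, that is, $Y_0\preceq2X'$. The Cauchy–Schwarz inequality then gives

$$0<(c_*,\Delta)^2\le(Y_0c_*,c_*)(Y_0^{-1}\Delta,\Delta)\le\frac2w(c_*,\Delta)^2(Y_0^{-1}\Delta,\Delta).$$

Thus $(Y_0^{-1}\Delta,\Delta)\ge w/2$, and (4.4) proves part 2. ■

**Lemma 5** *For $t\le N$,*

$$P_{t+1}^*\ge P_t^*+(g_t,z_t)-\frac{G^2}{2\lambda_t}+\frac{\lambda_t\omega_t}5.\tag{4.5}$$

*Proof* Let $y'\in\mathcal K_{t+1}\subset\mathcal K_t$ have first component $z'$, and put $\Delta=z'-z_t$. We apply Lemma 4 to $y_t$ and $y'$ at each level $k$, with $w=w_k$. At level $k_t\ge1$, the new constraint in $\mathcal K_{t+1}$ allows us to use part 2 with $c_*=c_t$. At all other levels we use part 1.

This produces $\bar y\in\mathcal K_t$ with first component $\frac12(z_t+z')$. At this midpoint, $2\|\cdot-z_0\|^2$ lies below the mean of its endpoint values by $\frac12\|\Delta\|^2$. Therefore

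$$\mathcal R(\bar y)\le\tfrac12\mathcal R(y_t)+\tfrac12\mathcal R(y')-\tfrac14\|\Delta\|^2-\omega_t\log\tfrac98.$$

Since $P_t(\bar y)\ge P_t(y_t)=P_t^*$ and $2\log(9/8)>1/5$, it follows that

$$P_t(y')\ge P_t^*+\tfrac12\lambda_t\|\Delta\|^2+\tfrac15\lambda_t\omega_t.$$

As $\lambda_{t+1}\ge\lambda_t$ and $\mathcal R\ge0$, we also have $P_{t+1}(y')\ge P_t(y')+(g_t,z_t)+(g_t,\Delta)$. Finally, $(g_t,\Delta)+\frac12\lambda_t\|\Delta\|^2\ge-G^2/(2\lambda_t)$. Minimizing over $y'$ gives (4.5). ■

### 4.3 Main Convergence Argument

We first bound the linearized regret and the violations observed along a sample path.

**Proposition 1** *Almost surely, for all $r\le N$ and $z^\circ\in\{\hat z,z^\star\}$,*

$$\sum_{t=1}^r(g_t,z_t-z^\circ)\le3GR\sqrt N,\qquad\sum_{t=1}^Nv_t^p\le600K^3(\Gamma R)^p.\tag{4.6}$$

*Proof* We have $P_1^*=0$ and $\lambda_t\omega_t/5=4R^2(\lambda_{t+1}-\lambda_t)$. Lemma 3 gives $P_{r+1}^*\le\sum_{t\le r}(g_t,z^\circ)+3R^2\lambda_{r+1}$. Summing (4.5), we obtain

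$$\sum_{t=1}^r(g_t,z_t-z^\circ)+R^2\lambda_{r+1}\le4R^2\lambda_1+\frac{NG^2}{2\lambda_1}=3GR\sqrt N.$$

This proves the first bound.

For $r=N$, the sum on the left is at least $-NGR$, so $\lambda_{N+1}/\lambda_1\le8\sqrt N$. Since $\omega_t\le R^2$, we have $\log(\lambda_{t+1}/\lambda_t)\ge\omega_t/(21R^2)$. Hence

$$\sum_{t=1}^N\omega_t\le21R^2\log(8\sqrt N)\le51R^2K.$$

If $k_t\ge1$, then $v_t^p\le(2d_{k_t})^p=2^{p+2}K^2(\Gamma R)^p\omega_t/R^2$. If $k_t=0$, then $v_t^p\le(\Gamma R)^p/N$. The second bound follows because $51\cdot2^{7/2}+1<600$. ■

The next result accounts for the expectation constraint and shows that the output averages at least half of the iterates.

**Proposition 2** *Almost surely, for all $r\le N$ and $z^\circ\in\{\hat z,z^\star\}$,*

$$\sum_{t=1}^r\Big[J(z_t,\xi_t)-J(z^\circ,\xi_t)+q_t\big(\varepsilon-F(z^\circ,\xi_t)\big)\Big]\le\tfrac72GR\sqrt N.\tag{4.7}$$

*If $\varepsilon=\infty$ or $N\ge(32M/\varepsilon)^2$, then $T\ge N/2$.*

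*Proof* For $\varepsilon=\infty$, use convexity, (4.6) and $T=N$. Now let $\varepsilon\le M$, and define

$$\mathcal E(s)=\Lambda\int_0^s\min\{1,x_+/(M\sqrt N)\}\,dx\ge0.$$

Its derivative is Lipschitz with modulus $\Lambda/(M\sqrt N)$, and $\mathcal E'(S_{t-1})=q_t$. Since $|S_t-S_{t-1}|\le M$,

$$0\le\mathcal E(S_r)\le\sum_{t=1}^rq_t\big(F(z_t,\xi_t)-\varepsilon\big)+\tfrac12\Lambda M\sqrt N.$$

Together with (4.6), the convexity of $J+q_tF$ and the bound $\Lambda M\le GR$, this gives (4.7).

Take $z^\circ=\hat z$ and $r=N$. Because $F(\hat z,\xi_t)=0$, we get $\varepsilon\sum_tq_t\le ND_1R+\frac72GR\sqrt N$. Here $D_1R=\varepsilon\Lambda/8$ and $GR\le\frac98\Lambda M$, so

$$\sum_{t=1}^N\frac{q_t}\Lambda\le\frac N8+\frac{4M\sqrt N}\varepsilon\le\frac N4.$$

By the definition of $T$, we have $q_t=\Lambda$ for $T+2\le t\le N$. Thus $T\ge3N/4-1\ge N/2$, where the last step uses $N\ge32^2$. ■

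**Theorem 1** *Let Assumptions 1 and 3 hold and let $N\ge2$. If $\tau<\infty$, let Assumption 2 hold. If $\varepsilon<\infty$, let $N\ge(32M/\varepsilon)^2$. For $\delta\in(0,1)$, put $L=\log(3/\delta)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$j(\bar z_N)\le j_{\rm opt}(\varepsilon,\tau)+\frac{GR(7+3\sqrt L)}{\sqrt N},\tag{4.8}$$

$$\Phi(\bar z_N)\le\varepsilon+\frac{2M(1+\sqrt L)}{\sqrt N},\tag{4.9}$$

$$\Psi(\bar z_N)\le\frac{4(\Gamma R)^p\big(600\lceil\log_2N\rceil^3+L\big)}N.\tag{4.10}$$

*Proof* We use the maximal Hoeffding–Azuma inequality [11] in the following form. Suppose that $Y_t$ is adapted and lies in an $\mathcal F_{t-1}$-measurable interval of length at most $\ell$. Then, with probability at least $1-e^{-L}$,

$$\sum_{t=1}^r\big(\mathbb E[Y_t\mid\mathcal F_{t-1}]-Y_t\big)\le\ell\sqrt{NL/2}\qquad\forall r\le N.$$

The bound is uniform in $r$, so it applies to $r=T$.

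First let $Y_t$ be the summand in (4.7) with $z^\circ=z^\star$. Its range has length at most $2D_1R+\Lambda M\le2GR$. Its conditional mean is at least $j(z_t)-j(z^\star)$, because $\Phi(z^\star)\le\varepsilon$. With probability at least $1-\delta/3$, therefore,

$$\sum_{t=1}^T\big(j(z_t)-j(z^\star)\big)\le GR\sqrt N\big(\tfrac72+\sqrt{2L}\big).$$

Jensen's inequality and $T\ge N/2$ give (4.8).

Next, if $\varepsilon<\infty$, let $Y_t=F(z_t,\xi_t)\in[0,M]$. With probability at least $1-\delta/3$,

$$\sum_{t=1}^T\big(\Phi(z_t)-\varepsilon\big)\le S_T+M\sqrt{NL/2}.$$

Since $S_T<M\sqrt N$, this gives (4.9) in the same way.

Finally, let $Y_t=v_t^p/(\Gamma R)^p\in[0,1]$ and $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]=\Psi(z_t)/(\Gamma R)^p$. As $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{t\le r}(\bar Y_t/2-Y_t)$ is a supermartingale. Markov's inequality and (4.6) give

$$\sum_{t=1}^N\bar Y_t\le2(600K^3+L)$$

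with probability at least $1-\delta/3$. Since $\Psi$ is convex and nonnegative, $\Psi(\bar z_N)\le\frac2N\sum_{t\le N}\Psi(z_t)$. This proves (4.10), and a union bound completes the proof. ■

*Remark 2* The algorithm does not depend on $\delta$. Integrating the tail bounds therefore gives the same rates for the expected positive parts of all three errors. For $\tau=\infty$, we recover (1.4) without Assumption 2. The new content is that (4.10) holds at no cost in the other two rates.

We now specialize to the original problem, for which $G=D_1$.

**Corollary 1** *Let Assumptions 1–3 hold and take $(\varepsilon,\tau)=(\infty,0)$. Then (1.5) holds. The same output satisfies $\mathbb E[\Phi(\bar z_N)]=O(N^{-1}\log^3N)$ for every regular penalty.*

*Proof* Remark 2 gives (1.5). Since $\varphi(s)\le\frac12L_\varphi s_+^2$ and $V\le\Gamma R$, we have $\Phi\le\frac12L_\varphi|D|(\Gamma R)^{2-p}\Psi$ on $\mathcal Z_{\rm ad}$. ■

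Let $\pi(z)\triangleq1-\mathbb P(u_{\boldsymbol\xi}(z)\ge\psi\text{ a.e.})$ be the violation probability of a fixed control.

**Corollary 2** *Let Assumptions 1–3 hold. Suppose that some $\tilde z\in\mathcal Z_{\rm ad}$ satisfies $\theta(\tilde z,\boldsymbol\xi)\le-\sigma$ a.e./a.s. for a known $\sigma>0$. For $s\in(0,1]$, run Algorithm 1 with $(\varepsilon,\tau)=(\infty,0)$ and the obstacle $\psi+s\sigma$. With probability at least $1-\delta$,*

$$j(\bar z_N)-j_{\rm opt}\le D_1R\Big(s+\frac{7+3\sqrt L}{\sqrt N}\Big),\qquad\pi(\bar z_N)\le4\Big(\frac{\Gamma R}{s\sigma}\Big)^{n/2}\frac{600K^3+L}N.$$

*Consequently, for $\gamma,\rho\in(0,\frac12)$, the bounds $(j(\bar z_N)-j_{\rm opt})_+\le\gamma$ and $\pi(\bar z_N)\le\rho$ are achieved, in expectation or with any fixed confidence, using*

$$O\Big(\gamma^{-2}+\gamma^{-n/2}\rho^{-1}\log^3\frac1{\gamma\rho}\Big)\tag{4.11}$$

*samples and PDE solves.*

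*Proof* Let $z^\star$ solve (P). The control $(1-s)z^\star+s\tilde z$ is feasible for the raised obstacle, and its objective value is at most $j_{\rm opt}+sD_1R$. A violation of the original obstacle is a violation of the raised one by more than $s\sigma$. Apply Theorem 1 to the raised obstacle, and then Markov's inequality to $V^p$. For (4.11), choose $s=\min\{1,\gamma/(2D_1R)\}$. ■

## 5 Lower Bounds

We consider (P), so $\tau=0$. A *sampling method* is a measurable, possibly randomized, rule that maps $N$ independent copies of $\boldsymbol\xi$ to a control $z_N\in\mathcal Z_{\rm ad}$. It may know all the data except the law of $\boldsymbol\xi$, and it may solve arbitrarily many PDEs. This covers sample average approximation and the scenario approach.

Part 1 below is the classical two-point bound, realized by a PDE. Part 2 uses the unseen-points argument of learning theory [6].

**Theorem 2** *Let $n\in\{2,3\}$. There are constants $c_0,\gamma_0>0$ and a family of problems (P) with $\kappa\equiv1$ and $B=I$ that satisfy the hypotheses of Corollary 2 with common constants, such that the following holds for every $N\ge1$ and every sampling method.*

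1. *For some problem in the family, $\mathbb E[(j(z_N)-j_{\rm opt})_+]\ge c_0N^{-1/2}$.*
2. *For every $\gamma\in(0,\gamma_0]$, some problem in the family satisfies*
$$\mathbb E[(j(z_N)-j_{\rm opt})_+]\ge\gamma\qquad\text{or}\qquad\mathbb P\big(V(z_N,\boldsymbol\xi)>\gamma\big)\ge c_0\min\Big\{1,\frac{\gamma^{-n/2}}N\Big\}.$$

*The last probability is taken over the output and an independent $\boldsymbol\xi$.*

*Proof* Let $D=(0,1)^n$ and $D_0=(\frac14,\frac34)^n$. Choose $\chi,\beta\in C_c^\infty(D)$ with values in $[0,1]$ such that $\chi=1$ on $D_0$ and $a\triangleq\int_D\beta\,dx>0$. In this proof $\Delta$ is the Laplacian. Set

$$\mathcal Z_{\rm ad}=\big\{z:\ |z|\le\max\{2\|\Delta\chi\|_{L^\infty},\|\Delta\beta\|_{L^\infty}\}\ \text{a.e.}\big\}.$$

*Part 1.* Let $e$ be a normalized first Dirichlet eigenfunction, with eigenvalue $\nu$. On $\mathcal Z_{\rm ad}$, the functional $x(z)=(z,e)/\nu$ has range $[-r,r]$ for some $r>0$. Take $\Xi=\{-1,1\}$ and $f(\cdot,\xi)=\xi(r+1)\nu e$. Let $J_1=0$ and $J_0(u)=\zeta((u,e))$, where $\zeta$ is convex and $C^1$ with $\zeta(s)=|s|$ for $|s|\ge1$. Then

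$$J(z,\xi)=\xi x(z)+r+1\qquad\text{on }\mathcal Z_{\rm ad}.$$

The states are uniformly bounded, so a sufficiently negative constant obstacle makes every control feasible with margin $\sigma=1$.

Consider the two laws with $\mathbb E\boldsymbol\xi=\pm\alpha$, where $\alpha=1/(4\sqrt N)$. The corresponding objective gaps $\alpha(r\pm x(z))$ are nonnegative and sum to $2\alpha r$. The relative entropy between the two laws of the sample is at most $3N\alpha^2$. By Pinsker's inequality, their total variation distance is below $1/2$. The two expected gaps therefore sum to at least $\alpha r$, and one of them is at least $r/(8\sqrt N)$.

*Part 2.* Take $f=0$, $J_1=0$ and $J_0(u)=\int_{D_0}u\,dx$. Put

$$\gamma_0=2^{-n-6}a,\qquad\ell=\lfloor\sqrt{\gamma_0/\gamma}\rfloor,\qquad m=\ell^n,\qquad h=\frac1{2\ell}.$$

Divide $D_0$ into $m$ cubes $x_i+(0,h)^n$, and define $\beta_i(x)=h^2\beta((x-x_i)/h)$, extended by zero. Each $\beta_i$ has integral $\mu/m$, where

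$$\mu\triangleq2^{-n}ah^2=16\gamma_0/\ell^2\ge16\gamma.$$

The scenarios are $0$ and the pairs $(i,b)\in\{1,\dots,m\}\times\{0,1\}$, with obstacles

$$\psi(\cdot,0)=\chi-1,\qquad\psi(\cdot,(i,b))=\chi-1+b\beta_i.$$

For $\mathbf b\in\{0,1\}^m$, give each scenario $(i,b_i)$ the probability $\pi_0=1/\max\{m,2N\}$, and assign the remaining mass to $0$. The state $2\chi$ is attainable and feasible with margin $\sigma=1$. The state $\sum_ib_i\beta_i$ is also attainable and feasible, so $j_{\rm opt}\le\frac\mu m\sum_ib_i$.

Fix a control $z$ with state $u$. Let $o_i=1$ if $u\ge\beta_i-\gamma$ a.e. on the $i$th cube, and $o_i=0$ otherwise. Write $\rho_{\mathbf b}(z)=\mathbb P(V(z,\boldsymbol\xi)>\gamma)$. We claim that

$$\frac1m\sum_{i=1}^m|o_i-b_i|\le\frac{(j(z)-j_{\rm opt})_+}\mu+\frac1{16}+\frac{2\rho_{\mathbf b}(z)}{m\pi_0}.\tag{5.1}$$

If $u<-\gamma$ on a subset of $D_0$ of positive measure, then $\rho_{\mathbf b}(z)=1$, and (5.1) holds because $m\pi_0\le1$. Otherwise,

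$$j(z)\ge\frac\mu m\sum_io_i-\gamma,\qquad\rho_{\mathbf b}(z)\ge\pi_0\sum_ib_i(1-o_i).$$

In this case (5.1) follows from the identity $|o_i-b_i|=(o_i-b_i)+2b_i(1-o_i)$.

Now draw $\mathbf b$ uniformly and take $z=z_N$. The sampled indices are independent of $\mathbf b$. Index $i$ is missed with probability $(1-\pi_0)^N\ge1/2$. Conditionally on that event, $b_i$ is a fair bit independent of $o_i$. The left side of (5.1) thus has mean at least $1/4$, and for some $\mathbf b$,

$$\frac{\mathbb E[(j(z_N)-j_{\rm opt})_+]}\mu+\frac{2\,\mathbb E[\rho_{\mathbf b}(z_N)]}{m\pi_0}\ge\frac3{16}.$$

Either the expected objective excess is at least $\mu/16\ge\gamma$, or

$$\mathbb E[\rho_{\mathbf b}(z_N)]\ge\frac1{16}\min\Big\{1,\frac m{2N}\Big\}.$$

Since $m\ge2^{-n}(\gamma_0/\gamma)^{n/2}$, the assertion follows. ■

*Remark 3* Suppose that a method has expected objective excess below $\gamma\le\gamma_0$ and expected violation probability at most $\rho<c_0$ on the whole family. Theorem 2 then forces

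$$N\ge\max\{c_0^2\gamma^{-2},\ c_0\gamma^{-n/2}\rho^{-1}\},$$

which matches (4.11) up to the logarithm.

Similarly, suppose that the expected excess is at most $CN^{-1/2}$ on the whole family. Taking $\gamma=2CN^{-1/2}$ shows that, for large $N$ and any $q>0$, the worst-case value of $\mathbb E[V(z_N,\boldsymbol\xi)^q]$ is at least of order $N^{-1+(n-2q)/4}$. Hence the violation rate in (1.5) is optimal up to $\log^3N$, and no moment of order below $n/2$ admits the rate $\widetilde O(N^{-1})$.

## 6 Conclusion and Outlook

For convex linear-elliptic control problems in two and three dimensions with a deterministic $L^2$-bounded control operator, stochastic approximation can treat the pointwise state constraint directly. Algorithm 1 keeps the objective rate and the number of PDE solves per iteration of [12], and it controls the maximum-norm violation at a nearly optimal rate. Given a known strict feasibility margin, it also meets the joint chance constraint with a nearly optimal number of samples.

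Our analysis assumes exact PDE solves and an exact solution of Step 1, whose size grows with the number of cuts. We have not optimized the constants or tested the method numerically. Open questions include whether cuts can be discarded, whether the logarithms are necessary, and what the sharp exponents are for strongly convex objectives or random control operators.
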